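# The Price of Synthetic Auxiliary Data in Federated Learning for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDDPM trains a diffusion model across clients with the help of auxiliary data that the server samples from locally trained models. Its convergence proof assumes that these data have exactly the global distribution. We determine what can be guaranteed when the local models are merely accurate. We consider a continuum of noise levels with a positive, bounded, continuous loss weighting $\omega$, data of finite second moment and Fisher information in arbitrary dimension, and a server that minimizes its loss exactly using unlimited synthetic data. If the local models have average excess loss $\varepsilon$, a model fitted to the auxiliary data of FedDDPM has worst-case excess loss $\kappa\varepsilon$, up to discretization error, where $\kappa=\sup\omega/\inf\omega$. Our main result is that, under the randomized exponential time hypothesis, no polynomial-time generator of auxiliary data achieves a smaller factor. Without a limit on computation, the optimal factor is exactly $\sup_{a<b}\omega(a)/\omega(b)$. For sigmoid weightings the two factors are $\infty$ and $1$. The hard instance is a denoiser built from a zero-knowledge encoding of a circuit.

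## I. Introduction

Diffusion models [2] learn to remove noise from data, and their training loss is a weighted average over noise levels. When data are divided among clients that cannot share them, such models offer a way to pool information. FedDDPM, proposed by Peng et al. [1], begins with a warm-up in which every client trains and uploads its own diffusion model. The server samples an auxiliary dataset from these uploads and uses it to correct the global model. The variant FedDDPM+ makes a single correction at the end.

The convergence proof in [1] relies on its Assumption 4, which says that the auxiliary data give unbiased gradients of the global loss. The justification is that the local models are well trained. But local training only makes the denoising loss small. It is not clear how much of this accuracy survives sampling and retraining, or whether a better generator would preserve more.

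In this paper, we answer both questions for an ideal server, which fits the auxiliary distribution exactly. Let $\omega(t)$ be the weight of noise variance $t$ in the loss, assumed positive, bounded and continuous. Define
$$\kappa^{\uparrow}=\sup_{a<b}\frac{\omega(b)}{\omega(a)},\qquad \kappa^{\downarrow}=\sup_{a<b}\frac{\omega(a)}{\omega(b)},\qquad \kappa=\max\{\kappa^\uparrow,\kappa^\downarrow\}=\frac{\sup\omega}{\inf\omega}.$$
We study the ratio of the server's excess loss to the average excess loss of the uploads. The worst case is taken over all dimensions, all uploads, and all data laws of finite second moment and Fisher information. Our contributions are as follows.

1. Under the randomized exponential time hypothesis, no polynomial-time generator of auxiliary data guarantees a ratio below $\kappa$ (Theorem 3). If $\kappa^\downarrow<\infty$, the lower bound $\kappa^\uparrow$ already holds with one client.
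2. The generator of FedDDPM has ratio exactly $\kappa$ as its discretization error vanishes. If synthetic data make up only a fraction $\alpha$ of the training mixture, its ratio is exactly $\alpha\kappa$ (Theorem 1).
3. A computationally unrestricted generator achieves $\kappa^\downarrow$, and no rule for merging the uploads does better (Theorem 2).

Thus heterogeneity among clients costs $\kappa^\downarrow$, and the need to generate data efficiently costs $\kappa^\uparrow$. In this setting, and under the hypothesis, the worst-case factor of the warm-up can be improved by changing the loss but not by using another efficient sampler.

Section II discusses earlier work, and Section III sets up the problem. Section IV proves Theorems 1 and 2, and Section V proves Theorem 3. Section VI evaluates the factors, and Section VII concludes.

## II. Related Work

### A. Diffusion Models and Loss Weightings

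With constant weighting, the excess loss bounds the Kullback–Leibler (KL) error of the sampler [3]. Kingma and Gao [4] showed that weightings increasing in the noise level give likelihood bounds for noised data. We use these ideas, together with the relation between KL divergence and denoising error [5]. The upper bound in Theorem 1 is a routine combination of [3] with discretization arguments from [6], [7].

### B. Learning from Generated Data

Khelifa et al. [8] bound the propagation of score errors through repeated self-training. Giapitzakis et al. [9] give conditions under which these errors accumulate mildly. Scores at low noise can be blind to mixing proportions [10], although higher noise levels can reveal them [11]. Lower bounds in which one score serves several targets appear in [12], [13]. Theorem 2(ii) turns these two ideas into an exact aggregation constant. Theorem 2(i) adapts de Finetti's principle that an incoherent forecast is dominated by a coherent one [14].

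### C. Computational Lower Bounds

Estimating a score from data can be cryptographically hard [15]. Montanari and Vu [16] construct drifts that are nearly optimal among efficient ones and yet make diffusion sampling fail. Xun and Price [17] bound the number of score queries that a sampler needs. In our problem the generator receives the code of an accurate denoiser, may run any efficient algorithm, and only has to preserve the loss. We know of no earlier hardness result for this task.

The closest idea is due to Ullman and Vadhan [18], who use probabilistically checkable proofs to show that generating private synthetic data is hard. We impose no privacy constraint, and we seek an exact constant. Our construction borrows secret-shared circuits [19], exponential amplification [20], and the discretized Gaussians known as pancakes [21].

## III. Auxiliary Data in FedDDPM

### A. Preliminaries

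*1) Diffusion models.* For a law $p$ on $\mathbb R^d$, let $p_t=p*\mathcal N(0,tI)$. A *model* is a Borel map $s:\mathbb R^d\times(0,\infty)\to\mathbb R^d$. Its denoising loss exceeds the minimum possible by
$$\mathcal E(p;s)=\frac12\int_0^\infty\omega(t)\,e(t)\,dt,\qquad e(t)=\mathbb E_{Y\sim p_t}\|s(Y,t)-\nabla\log p_t(Y)\|^2. \tag{1}$$
We write $\mathcal E(p\|q)$ when $s$ is the score $\nabla\log q_t$ of a law $q$.

The score of a mixture $\bar p=\sum_l\beta_lp^l$ is the posterior mean of the component scores. The bias–variance decomposition therefore gives, for every weighting,
$$\sum_l\beta_l\,\mathcal E(p^l;s)=\sum_l\beta_l\,\mathcal E(p^l\|\bar p)+\mathcal E(\bar p;s). \tag{2}$$

*2) Federated learning.* An *instance* consists of $N$ clients with data shares $\beta_i$, laws $p^i$ and uploaded models $s_i$. The global law and the warm-up error are
$$p=\sum_i\beta_ip^i,\qquad \varepsilon=\sum_i\beta_i\,\mathcal E(p^i;s_i).$$

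### B. Algorithm Description

FedDDPM draws an auxiliary point by choosing client $i$ with probability $\beta_i$ and running the ancestral sampler of [2] with $s_i$. We use the following version, whose update agrees with that of [2] to first order in the step size after rescaling.

**Algorithm 1** (step size $h$, horizon $H$).

1. Choose $i$ with probability $\beta_i$, and draw $U$ uniformly from $(0,1]$.
2. Set $K=\lceil H/h\rceil$, $t_{-1}=0$, and $t_k=(k+U)h$ for $0\le k\le K$. Draw $Y\sim\mathcal N(0,t_KI)$.
3. For $k=K,\dots,0$, replace $Y$ by a draw from $\mathcal N\big(Y+(t_k-t_{k-1})s_i(Y,t_k),\,(t_k-t_{k-1})I\big)$.
4. Output $Y$.

Let $q$ be the law of the auxiliary data. If a fraction $\alpha$ of the training signal is synthetic, the loss is minimized by the score of $(1-\alpha)p+\alpha q$. The step sizes in [1, Theorem 1] correspond, to first order, to $\alpha=2/3$. The final correction of FedDDPM+ has $\alpha=1$.

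The case $\alpha=1$ measures the failure of Assumption 4 of [1]. At the score of $q$, the auxiliary gradient vanishes. The gradient of the true loss there has squared norm $2\mathcal E(p\|q)$ in $L^2(\omega(t)p_t(y)\,dy\,dt)$.

## IV. Tight Bounds for the Warm-Up

The following assumptions hold throughout.

**Assumption 1.** The weighting $\omega$ is positive, bounded and continuous on $(0,\infty)$.

**Assumption 2.** Each $p^i$ has finite second moment $V(p^i)$ and finite Fisher information $I(p^i)$.

**Assumption 3.** Training on a law returns the exact minimizer of the population loss, which is the score of that law.

Upper bounds with an infinite factor are understood to be vacuous.

**Theorem 1.** *Let $q$ be the output law of Algorithm 1, and let $0<\alpha\le1$.*

*(i) On every instance,*
$$\mathcal E\big(p\,\|\,(1-\alpha)p+\alpha q\big)\le\alpha\kappa\varepsilon+\frac{\alpha\sup\omega}{2}\sum_i\beta_i\Big(hI(p^i)+\frac{V(p^i)}H\Big).$$

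*(ii) For every $c<\alpha\kappa$, some instance with at most two clients satisfies*
$$\liminf_{H\to\infty}\ \liminf_{h\to0}\ \mathcal E\big(p\,\|\,(1-\alpha)p+\alpha q\big)>c\varepsilon.$$

**Theorem 2.** *(i) There is a map $s\mapsto q^s$ from models to laws such that $q=\sum_i\beta_iq^{s_i}$ satisfies $\mathcal E(p\|q)\le\kappa^\downarrow\varepsilon$ on every instance.*

*(ii) Let $c<\kappa^\downarrow$. For every rule, possibly randomized, that turns the shares and uploads into a model $\hat s$, some two-client instance has $\mathbb E\,\mathcal E(p;\hat s)>c\varepsilon$.*

The proofs use five lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $p$ have finite second moment, let $q$ be any law, and put $D(t)=\mathrm{KL}(p_t\|q_t)$. Then $D(0+)=\mathrm{KL}(p\|q)$, $D(\infty)=0$, and for $0<t<u$,*
$$D(t)-D(u)=\frac12\int_t^u\mathbb E_{p_r}\|\nabla\log p_r-\nabla\log q_r\|^2\,dr.$$
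*Hence $\mathcal E(p\|q)=\int\omega\,(-dD)$. This quantity is weakly lower semicontinuous in $q$.*

**Lemma 2.** *With one client, Algorithm 1 satisfies*
$$\mathrm{KL}(p\|q)\le\frac12\int_0^\infty e(t)\,dt+\frac{hI(p)}2+\frac{V(p)}{2H}.$$

**Lemma 3.** *Suppose that $\omega$ is nondecreasing. For every model $s$ there is a law $q^s$ such that $\mathcal E(p\|q^s)\le\mathcal E(p;s)$ for all $p$ of finite second moment.*

Our examples store bits that become unreadable at a prescribed noise level. Let $A$ be a large constant and let $m\to\infty$. Put
$$\Delta=\frac1{\lceil\sqrt{A\ln m}\,\rceil},\qquad\lambda=\frac{\pi^2}{2\Delta^2},\qquad t_*=m^{-3},$$
so that $A\ln m\le\lambda=O(\ln m)$. For $v=\pm1$, draw a point $x$ of $L_v=\{\Delta l:l\in\mathbb Z,\ (-1)^l=v\}$ with probability proportional to $e^{-x^2/2m}$, and add $\mathcal N(0,t_*)$ noise. Call the resulting law $\mu_v$, and let $\bar\mu=(\mu_++\mu_-)/2$.

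Given $a>0$ and $0<\eta<1/2$, write $a_\pm=(1\pm\eta)a$. The *lock at level $a$* is $\Lambda^a_v=\mu_v^{\otimes R_a}$, where $R_a$ is an integer within a factor two of $e^{2\lambda a}$. To *read* a lock is to take the majority of the signs $(-1)^{\lfloor y_j/\Delta+1/2\rfloor}$ over its coordinates.

**Lemma 4.** *For $A$ and then $m$ sufficiently large, the following hold.*

*(a) We have $\mu_{v,t}=\bar\mu_t(1+vg_t)$, where $\sup_{t\ge u}\|g_t\|_\infty=O(e^{-\lambda u})$ for each fixed $u>0$.*

*(b) For all $t\ge0$, $|\nabla\log\mu_{v,t}(y)|\le m^3(1+|y|)$.*

*(c) For $t\le a_-$, reading a sample of $\Lambda^a_{v,t}$ returns $v$ except with probability at most $e^{-m}$.*

*(d) For $t\ge a_+$, $\mathrm{KL}(\Lambda^a_{v,t}\|\Lambda^a_{-v,t})\le m^{-2}$.*

Two laws $P,P'$ depending on $m$ *split at $a$* if their total variation distance tends to $1$ at noise level $a_-$ and to $0$ at noise level $a_+$. We write $x\approx y$ if $|x-y|$ can be made arbitrarily small by taking $\eta$ small, then $A$ large, then $m$ large.

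**Lemma 5.** *If $P$ and $P'$ split at $a$, and $0<\delta<1$ is fixed, then*
$$\mathcal E\big(P\,\|\,(1-\delta)P+\delta P'\big)\approx\omega(a)\ln\frac1{1-\delta}.$$

**Proof of Theorem 1.** By Lemma 1 and convexity, the left side of (i) is at most $\alpha\sup\omega\sum_i\beta_i\mathrm{KL}(p^i\|q^i)$, where $q^i$ is the law sampled from $s_i$. Now apply Lemma 2, with $\frac12\int e\le\mathcal E(p^i;s_i)/\inf\omega$.

For (ii), fix $a<b$. We give two examples whose ratios approach $\alpha\omega(a)/\omega(b)$ and $\alpha\omega(b)/\omega(a)$.

In both, the uploads are smooth and have linear growth for $t$ in bounded intervals, including $t=0$. As $h\to0$, Algorithm 1 therefore converges in law to the corresponding reverse stochastic differential equation (SDE). The effect of its Gaussian initialization vanishes in total variation as $H\to\infty$. By lower semicontinuity, it suffices to evaluate the loss at the limiting law.

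*Moving the error to a lower noise level.* Put
$$P_{u,v}=\Lambda^a_u\otimes\Lambda^b_v,\qquad Q_\theta=\tfrac12(P_{+,\theta}+P_{-,-\theta}),\qquad u,v,\theta\in\{\pm1\}.$$
By Lemma 4, $P_{u,+}$ and $P_{u,-}$ split at $b$. The laws $Q_+$ and $Q_-$ split at $a$. Indeed, at level $a_-$ the product of the two readings is $\theta$. At level $a_+$ the first lock is unreadable, and the second bit is uniform under both laws.

Take two clients $u=\pm1$ with equal shares. Client $u$ has law $P_{u,u}$ and uploads the score of $(1-\delta)P_{u,u}+\delta P_{u,-u}$. Then $p=Q_+$, and the limiting auxiliary law is $(1-\delta)Q_++\delta Q_-$. By Lemma 5,
$$\varepsilon\approx\omega(b)\ln\frac1{1-\delta},\qquad\mathcal E\big(p\,\|\,(1-\alpha)p+\alpha q\big)\approx\omega(a)\ln\frac1{1-\alpha\delta}.$$
Let $\delta\to0$.

*Moving the error to a higher noise level.* Take one client with $p=\Lambda^a_+\otimes\Lambda^b_+\otimes\Lambda^b_-$. Pair the coordinates of the last two locks. Let $F^\vartheta$ be obtained from $\Lambda^a_-\otimes\Lambda^b_+\otimes\Lambda^b_-$ by rotating every pair through the angle $\vartheta$, and let $J$ be the generator of this rotation.

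Since each $\mu_v$ is symmetric, $F^{\pi/2}=\Lambda^a_-\otimes\Lambda^b_-\otimes\Lambda^b_+$. Thus $p$ and $F^0$ split at $a$, while $p$ and $F^{\pi/2}$ split at $b$.

Choose a smooth $\vartheta(t)$ that equals $\pi/2$ at $t=0$ and vanishes for $t\ge a_-$. Define
$$r_t=(1-\delta)p_t+\delta F^{\vartheta(t)}_t,\qquad\psi=\frac{\delta F_t^{\vartheta(t)}}{r_t},\qquad s(y,t)=\nabla\log r_t(y)-\psi\,\vartheta'(t)Jy.$$
Direct differentiation gives $-\partial_tr_t=\frac12\nabla^2r_t-\operatorname{div}(r_ts)$, which is the Fokker–Planck equation of the reverse SDE with drift $s$. A solution of this equation with integrable drift is the flow of marginals of some weak solution of the SDE [22]. That weak solution is unique in law here. The limiting auxiliary law is therefore $(1-\delta)p+\delta F^{\pi/2}$, and the server's loss is $\approx\omega(b)\ln\frac1{1-\alpha\delta}$.

For $t\ge a_-$, the model $s$ is the score of $(1-\delta)p+\delta F^0$. These levels contribute at most a quantity $\approx\omega(a)\ln\frac1{1-\delta}$ to $\varepsilon$.

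For $t<a_-$, Lemma 4(b) gives $\|s-\nabla\log p_t\|\le\psi\,\mathrm{poly}(m)(1+\|y\|)$. We have $\psi\le1$ and $\psi p_t\le\frac{\delta}{1-\delta}F^{\vartheta(t)}_t$. Separating the two possible readings of the first lock thus gives $\mathbb E_{p_t}\psi=O(e^{-m})$. By Cauchy–Schwarz, these levels contribute $o(1)$. Let $\delta\to0$ again. ∎

**Proof of Theorem 2.** For (i), put $\bar\omega(t)=\sup_{u\le t}\omega(u)$, so that $\omega\le\bar\omega\le\kappa^\downarrow\omega$. Denote the loss with this weighting by $\bar{\mathcal E}$. Lemma 1 and Tonelli's theorem give
$$\bar{\mathcal E}(p\|q)=\int_{[0,\infty)}\mathrm{KL}(p_t\|q_t)\,d\bar\omega(t), \tag{3}$$
where $d\bar\omega$ has an atom $\bar\omega(0+)$ at zero. This expression is jointly convex in $(p,q)$. Taking $q^s$ from Lemma 3 for the weighting $\bar\omega$, we obtain
$$\mathcal E(p\|q)\le\bar{\mathcal E}(p\|q)\le\sum_i\beta_i\bar{\mathcal E}(p^i\|q^{s_i})\le\sum_i\beta_i\bar{\mathcal E}(p^i;s_i)\le\kappa^\downarrow\varepsilon.$$

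For (ii), choose $a<b$ with $\omega(a)>c\,\omega(b)$. For each $\theta=\pm1$, take two clients $u=\pm1$ with equal shares. Client $u$ has law $P_{u,\theta u}$ and uploads the score of $\frac12(P_{u,+}+P_{u,-})$.

The uploads do not depend on $\theta$, the global law is $Q_\theta$, and $\varepsilon\approx\omega(b)\ln2$. By (2), every model $\hat s$ satisfies
$$\frac12\sum_\theta\mathcal E(Q_\theta;\hat s)\ge\frac12\sum_\theta\mathcal E\Big(Q_\theta\,\Big\|\,\frac{Q_++Q_-}2\Big)\approx\omega(a)\ln2.$$
Hence one of the two instances has the required property. ∎

**Remark 1.** The loss in [1] uses finitely many levels $t_j$, with weights $c_j>0$. For such a loss, no merging rule has a finite factor. To see this, divide the data in the last proof by $\sqrt\gamma$, where $\gamma$ has a continuous density $f$ supported on $[1,2]$. Averaged over $\gamma$, the finite-level loss between two laws becomes (1) with $\omega(t)=\sum_jc_j\,t\,f(t/t_j)/t_j^2$. Lemma 5 does not use positivity, so we may take $\omega(a)>0=\omega(b)$. Some value of $\gamma$ then gives an arbitrarily large ratio.

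## V. Polynomial-Time Generators

The law in Theorem 2(i) comes from a compactness argument. We now show that efficient generators cannot obtain any of its advantage over Algorithm 1.

An instance has *size $M$* if the following hold:

- The integer $M$ bounds $d$, $N$, every $V(p^i)$ and $I(p^i)$, and the description length of the shares.
- Each $s_i$ is given by a program of length at most $M$. On rational inputs of at most $\ell$ bits, the program evaluates $s_i$ to within $2^{-\ell}$ in $(M\ell)^{C_0}$ steps, where $C_0$ is a large absolute constant.

A *polynomial-time generator* is a randomized algorithm that receives $M$, $d$, the shares and the programs. It produces a point of $\mathbb R^d$, which it can print to $\ell$ digits in time $\mathrm{poly}(M,\ell)$. We call the law of this point $q$.

We use the randomized form of the exponential time hypothesis [23].

**Assumption 4 (randomized ETH).** For some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\epsilon_0n})$.

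**Theorem 3.** *Suppose that Assumptions 1–4 hold. For every polynomial-time generator and every $c<\kappa$, there is an instance, of some size $M$, with*
$$\mathcal E(p\|q)>c\varepsilon+1/M.$$
*If $\kappa^\downarrow<\infty$ and $c<\kappa^\uparrow$, the instance can be chosen to have one client and to satisfy $\mathcal E(p\|q)>c\varepsilon+1$.*

For comparison, Theorem 1 gives $\mathcal E(p\|q)\le\kappa\varepsilon+1/M$ with $O(M^4)$ model evaluations per sample, in exact arithmetic.

The hard data law contains a satisfying input of a circuit, locked at a low level $a$. It also contains many encoded proofs that the circuit is satisfiable. These proofs can be checked up to a higher level $b$, yet reveal essentially nothing about the input above level $a$. A denoiser that does not know the input loses its $n$ bits at level $a$, and can read it at lower levels. A generator must write the proofs itself, so it loses the same $n$ bits at level $b$.

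The proofs of the next three lemmas are in Appendix B. We identify bits with signs.

**Lemma 6.** *Fix $k\ge3$. From a NAND circuit $\mathcal C$ with $n$ inputs, one can compute in polynomial time an integer $m\ge n$ and a multilinear polynomial $\Phi$ on $\mathbb R^m$. Given also $z\in\{0,1\}^n$, one can list in polynomial time vectors in $\{\pm1\}^m$ whose uniform law $\nu_z$ has the following properties.*

*(a) On $\{\pm1\}^m$, $\Phi$ counts the violations among $O(m)$ checks, each on at most three coordinates. If $\mathcal C(z)=1$, then $\Phi=0$ on the support of $\nu_z$. Any sign vector with $\Phi=0$ yields a satisfying input in polynomial time.*

*(b) The moments $\hat\nu_z(S)=\mathbb E_{\nu_z}\prod_{i\in S}v_i$ with $|S|\le2$ do not depend on $z$.*

*(c) From $\mathcal C$ alone, one can compute in polynomial time numbers $\nu^*(S)\in[-1,1]$, for $|S|\le k$, with $\nu^*(\emptyset)=1$. They equal $\hat\nu_z(S)$ for every satisfying $z$.*

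Assume that $\kappa^\downarrow<\infty$ and $0<c<\kappa^\uparrow$. Choose rational $a<b$ with $c\,\omega(a)<\omega(b)$. Write $\omega_a=\max_{[a_-,a_+]}\omega$ and $\omega_b=\min_{[b_-,b_+]}\omega$. Choose a rational $\eta$ so small that $a_+<b_-$ and, for some $\zeta$,
$$\frac{c\,\omega_a}{(1-2\eta)\omega_b}+\frac\eta{\ln2}<\zeta<1. \tag{4}$$
Next fix a rational $0<\delta\le\eta^2/(2\kappa^\downarrow)$, an integer $k\ge3$ with $(k+1)a_->3b$, and finally a large $A$.

Given $\mathcal C$, take $m$ from Lemma 6, and let $R$ be an integer within a factor two of $e^{6\lambda b}$. Define
$$B_z=\mathbb E_{v\sim\nu_z}\bigotimes_{i=1}^m\mu_{v_i},\qquad P^z=\Big(\bigotimes_{i=1}^n\Lambda^a_{z_i}\Big)\otimes B_z^{\otimes R}.$$
We call the last $R$ factors *blocks*. The dimension is polynomial in $m$. If $z^*$ satisfies $\mathcal C$, the client's law is
$$p=(1-\delta)P^0+\delta P^{z^*},$$
where $0$ is the all-zero input. Its second moment is polynomial in $m$, and $I(p)\le d/t_*$.

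**Lemma 7.** *From $\mathcal C$ alone, one can write in polynomial time a program for a model $s$ with the following properties. For every satisfying $z^*$, the instance $(p,s)$ has size $\mathrm{poly}(m)$, and*
$$\mathcal E(p;s)\le\omega_a\,\delta n\ln2+o(1),\qquad\mathrm{TV}\big(P^{z^*}_{b_+},P^0_{b_+}\big)=o(1).$$

**Lemma 8.** *There is a set $G\subset\mathbb R^d$ such that each of its points, given to polynomially many digits, yields a satisfying input in polynomial time. For large $n$, every law $q$ with $\mathcal E(p\|q)\le\omega_b\delta n$ satisfies*
$$\mathcal E(p\|q)\ge\omega_b\Big[\delta(1-2\eta)\Big(\ln\frac1{q(G)+e^{-m}}-\eta n\Big)-\ln2\Big].$$

**Proof of Theorem 3.** If $c<\kappa^\downarrow$, use the two instances from Theorem 2(ii). Their uploads are scores of mixtures of locks, which can be evaluated as in Lemma 7. The gap in that proof stays positive while $M\to\infty$, so it absorbs $1/M$. Otherwise $\kappa^\downarrow\le c<\kappa^\uparrow$, and it remains to prove the last assertion.

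We may assume that $c>0$. Suppose that a generator has $\mathcal E(p\|q)\le c\varepsilon+1$ on all one-client instances. Given a satisfiable circuit, run it on the program from Lemma 7. For large $n$,
$$\mathcal E(p\|q)\le c\,\omega_a\delta n\ln2+2\le\omega_b\delta n.$$
Lemma 8 and (4) then give $q(G)+e^{-m}\ge2\cdot2^{-\zeta n}$. Since $m\ge n$, we have $q(G)\ge2^{-\zeta n}$.

We have obtained an algorithm $\mathcal A$ that finds a satisfying input with probability at least $2^{-\zeta n}$ whenever one exists. With a clock, it runs in polynomial time on every circuit. We finish with the amplification argument of [20].

Fix $\zeta<\zeta'<1$ and put $n'=\lceil\zeta'n\rceil$. Let $L$ be a uniformly random affine map over $\mathbb F_2$ from $n'$ bits to the coin strings of $\mathcal A$. Its values are uniform and pairwise independent. By Chebyshev's inequality, if $\mathcal C$ is satisfiable, the image of $L$ contains a successful coin string except with probability at most $2^{\zeta n-n'}=o(1)$.

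The circuit
$$\mathcal C'(u)=\mathcal C\big(\mathcal A(\mathcal C;L(u))\big)$$
has $n'$ inputs and polynomial size. It is unsatisfiable if $\mathcal C$ is, and otherwise it is satisfiable with probability $1-o(1)$. Repeat this reduction a constant number $j$ of times, and then search exhaustively. This decides 3-SAT with bounded error in time $2^{(\zeta')^jn}\,\mathrm{poly}(n)$. For large $j$, Assumption 4 is violated. ∎

**Remark 2.** With one client, the server could keep the upload and lose nothing. Theorem 3 therefore isolates the cost of passing through synthetic data. It does not bound efficient servers that combine the uploads directly.

## VI. Values for Common Weightings

We evaluate the factors for three weightings.

The noise-prediction loss used in [1], with the linear schedule of [2] in continuous form, has
$$\omega(t)=\frac{2t}{(1+t)\sqrt{0.01+39.8\ln(1+t)}},\qquad\ln(1+t)=0.1u+9.95u^2,\quad10^{-3}\le u\le1.$$
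This function rises from about $0.00183$ to $0.202$ and then falls to $0.100$. To meet Assumption 1, we extend it by constants outside this range. Remark 1 covers the literal finite-level loss.

The sigmoid weightings of [4], taken on all noise levels, are $\omega(t)=t/(t+t_0)$ with $t_0>0$. The likelihood weighting is constant.

**Table I. Worst-case factors for $\alpha=1$.**

| Weighting | Algorithm 1, and the polynomial-time lower bound under randomized ETH | Unrestricted optimum |
|---|---|---|
| Likelihood | $1$ | $1$ |
| Noise prediction, extended | about $110$ | about $2.0$ |
| Sigmoid | $\infty$ | $1$ |

These are worst-case values, approached by constructed uploads in high dimension. They do not predict performance on a particular image dataset.

## VII. Conclusion

For a server that fits its auxiliary data exactly, the warm-up of FedDDPM multiplies the local excess loss by $\sup\omega/\inf\omega$ in the worst case. Under the randomized exponential time hypothesis, no efficient generator guarantees a smaller factor. Unrestricted generators are lossless exactly for nondecreasing weightings. Under the hypothesis, only the likelihood weighting allows this efficiently.

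We have not determined the best generator when real data remain in the training mixture, that is, when $\alpha<1$. Finite auxiliary datasets and restricted network classes are also outside our analysis.

## Appendix A: Proofs of Lemmas 1–5

### A. Proof of Lemma 1

The law $q$ puts positive mass on some ball. Hence $-\ln q_t(y)=O(1+\|y\|^2)$, locally uniformly in $t>0$, and $D(t)$ is finite. Tweedie's formula and Jensen's inequality give
$$\|\nabla\log q_t(y)\|^2\le\frac2t\ln\frac{(2\pi t)^{-d/2}}{q_t(y)}.$$
Thus the scores of $q$, and likewise those of $p$, have linear growth.

Start Brownian motions from $p$ and from $q$, and compare their path laws on $[t,u]$. Forward in time they have the same transitions, so their KL divergence is $D(t)$. Backward in time their drifts are the two scores. Girsanov's theorem then shows that the divergence is $D(u)$ plus the stated integral.

The limit at zero follows from data processing and lower semicontinuity of KL. For any ball $B$ with $q(B)>0$, convexity gives $D(t)\le-\ln q(B)+O(1/t)$. Enlarging $B$ proves that $D(\infty)=0$.

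Finally, weak convergence of $q$ implies pointwise convergence of $q_t$ and $\nabla q_t$. Fatou's lemma gives the last claim. ∎

### B. Proof of Lemma 2

Let $X_t$ be Brownian motion started from $p$, and put $S_t=\nabla\log p_t(X_t)$. For $t<u$ we have $\mathbb E[S_t\mid X_u]=S_u$. Consequently $I(p_t)$ is nonincreasing, and for $t\le t_k$,
$$\mathbb E\|s(X_{t_k},t_k)-S_t\|^2=e(t_k)+I(p_t)-I(p_{t_k}).$$

Fix $U$, and interpolate Algorithm 1 with the drift frozen on each step. The initialization costs at most $V(p)/(2H)$ in KL. By Girsanov's theorem, the steps cost at most
$$\frac12\sum_{k=0}^Kh\big[e(t_k)+I(p_{t_{k-1}})-I(p_{t_k})\big]\le\frac h2\sum_{k=0}^Ke(t_k)+\frac{hI(p)}2.$$
Apply data processing, and then average over $U$ using convexity of KL. The mean of $h\sum_ke(t_k)$ is at most $\int_0^\infty e$. ∎

### C. Proof of Lemma 3

Allow $q$ to be a law on the one-point compactification of $\mathbb R^d$, with the noise fixing the point at infinity. These laws form a weakly compact set. Define $\mathcal E(p\|q)$ on this set by (3), with $\bar\omega=\omega$. Convolution is weakly continuous and KL is lower semicontinuous, so each set
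$$K_p=\{q:\mathcal E(p\|q)\le\mathcal E(p;s)\}$$
is closed. We show that these sets have the finite intersection property.

Take $p^1,\dots,p^j$, and discard those with $\mathcal E(p^l;s)=\infty$. For each probability vector $\beta$, identity (2) shows that $\sum_l\beta_lp^l$ belongs to $K_{p^l}$ for some $l$ with $\beta_l>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets $F_1,\dots,F_j$ of the simplex have a common point if every $\beta$ lies in some $F_l$ with $\beta_l>0$. Hence one mixture lies in every $K_{p^l}$.

By compactness, some $q$ lies in all the sets $K_p$. Moving its mass at infinity to the origin does not increase (3). ∎

### D. Proof of Lemma 4

Let $\phi_t$ be the $\mathcal N(0,t)$ density. Put $t'=t+t_*$, $\tau=mt'/(m+t')$ and $y'=my/(m+t')$. Then
$$\phi_m(x)\phi_{t'}(y-x)=\phi_{m+t'}(y)\phi_\tau(x-y').$$
Poisson summation gives
$$2\Delta\sum_{x\in L_v}\phi_\tau(x-y')=1+2\sum_{l\ge1}v^le^{-l^2\lambda\tau}\cos(\pi ly'/\Delta).$$
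The normalizing constant of $\mu_v$ is the same sum with $\tau=m$ and $y'=0$. For $t\ge u$ we have $\tau\ge u-u^2/m$. Therefore $\mu_{v,t}=\phi_{m+t'}\,(1+O(e^{-\lambda u}))$ uniformly, which proves (a).

Given $y$, the lattice point is a discrete Gaussian with center $y'$. Its mean increases with $y'$, and by symmetry equals $y'$ when $y'\in\Delta\mathbb Z$. The mean is thus within $\Delta\le1$ of $y'$. Tweedie's formula now gives (b).

For every real $x$ and standard Gaussian $Z$,
$$\mathbb E\cos\big(\pi(x+\sqrt tZ)/\Delta\big)=e^{-\lambda t}\cos(\pi x/\Delta). \tag{5}$$
Apply the same identity to each term in the Fourier series of the square wave. With $\rho=e^{-\lambda t'}$, this gives
$$\mathbb E_{\mu_{v,t}}\big[v(-1)^{\lfloor Y/\Delta+1/2\rfloor}\big]=\frac4\pi\sum_{l\ge0}\frac{(-1)^l\rho^{(2l+1)^2}}{2l+1}\ge\frac{8\rho}{3\pi}\ge\frac{e^{-\lambda t}}2.$$
For $t\le a_-$, Hoeffding's inequality bounds the reading error by $\exp(-R_ae^{-2\lambda a_-}/8)\le\exp(-e^{2\lambda\eta a}/16)$. This proves (c).

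For (d), bound KL by $\chi^2$ in each coordinate. By (a), the total is $O(R_ae^{-2\lambda a_+})=O(e^{-2\lambda\eta a})$. ∎

### E. Proof of Lemma 5

Let $D(t)=\mathrm{KL}(P_t\|(1-\delta)P_t+\delta P'_t)$. Always $D(t)\le\ln\frac1{1-\delta}$. Data processing with a distinguishing event shows that $D(a_-)$ tends to this bound. The inequality $\ln x\le x-1$ gives
$$D(a_+)\le\frac\delta{1-\delta}\mathrm{TV}(P_{a_+},P'_{a_+})\to0.$$
Thus all but $o(1)$ of the decrease of $D$ occurs on $[a_-,a_+]$. Apply Lemma 1 and the continuity of $\omega$. ∎

## Appendix B: Proofs of Lemmas 6–8

### A. Proof of Lemma 6

We may assume that the output wire leaves a gate and feeds no gate. Evaluate $\mathcal C$ on $z$. Split the output value into three bits, called *shares*, that are uniform subject to having that value as their XOR. Independently, split every other wire into $2k+1$ shares.

Expand each gate equation $1\oplus x_{\rm out}\oplus x_1x_2=0$ in the shares. It becomes $\bigoplus_{e\in E}f_e=0$, where each $f_e$ is the constant one, a share, or a product of two shares. We keep all terms, so $|E|>k$.

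Give each edge of the complete graph on $E$ a mask bit $\rho_{ee'}$. Choose the masks uniformly subject to
$$\bigoplus_{e'\ne e}\rho_{ee'}=f_e\qquad(e\in E). \tag{6}$$
On a connected graph, a system of this form is solvable exactly when its right sides have even parity. Thus (6) is solvable.

Record all shares and masks. For each $e$, also record $f_e$ and the running XORs obtained by adding the incident masks to it one at a time. Let $m$ be the number of recorded bits. The checks verify the value of each $f_e$, each running XOR, that each last running XOR is zero, and that the three output shares have XOR one.

Let $\Phi$ be the multilinear extension of the number of violated checks. If all checks hold, summing (6) cancels the masks and gives each gate equation. The XORs of the input shares then satisfy $\mathcal C$. This proves (a).

Now fix a set $S$ of at most $k$ recorded bits. Each is a share, or is determined by the shares and incident masks of one term $e$. Within a gate, let $F\subsetneq E$ be the set of terms involved.

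Every assignment of the masks incident to $F$ that satisfies (6) on $F$ extends to a full solution. Indeed, the remaining system lives on the complete graph on $E\setminus F$, and its right sides have even parity. Given all shares, the masks incident to $F$ are therefore uniform subject only to their own equations.

The law of the bits in $S$ thus depends only on the law of the shares involved. These include at most $2k$ shares of any non-output wire, which are uniform and independent of all other wires. They include at most $|S|$ output shares. So the law depends only on $\mathcal C(z)$, and for $|S|\le2$ it does not depend on $z$ at all. Setting the output value to one and enumerating a constant number of bits computes $\nu^*(S)$. This proves (b) and (c).

Finally, each recorded bit is a function of $z$ and at most $k_0$ fair coins, where $k_0$ depends only on $k$. Draw the coins from an explicit $kk_0$-wise independent sample space of polynomial size [24]. This preserves (a) and all moments of order at most $k$, and gives the required list. ∎

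### B. Proof of Lemma 7

Write $g_t^S(y)=\prod_{i\in S}g_t(y_i)$. Lemma 4(a) gives
$$B_{z,t}=\bar\mu_t^{\otimes m}\sum_S\hat\nu_z(S)g_t^S.$$
Define the truncation
$$\tilde B_t=\bar\mu_t^{\otimes m}\sum_{|S|\le k}\nu^*(S)g_t^S.$$
Both $\bar\mu_t$ and $\bar\mu_tg_t=(\mu_{+,t}-\mu_{-,t})/2$ evolve by Gaussian convolution, and the second has integral zero. Hence $\tilde B_t$ evolves in the same way and has integral one.

For $t\ge a_-$, the quantity $x_t=m\|g_t\|_\infty$ is at most $1/4$ when $A$ is large. Therefore $\sum_{|S|\ge j}|g_t^S|\le\frac43x_t^j$. Both sums above lie in $[2/3,4/3]$, so $\tilde B_t$ is a probability density. Bounding KL by $\chi^2$ and using Lemma 6(b) and (c), we obtain
$$R\,\mathrm{KL}(B_{z^*,t}\|\tilde B_t)=O\big(m^{2k+2}e^{6\lambda b-2\lambda(k+1)a_-}\big)=o(1)\qquad(t\ge a_-), \tag{7}$$
$$R\,\mathrm{KL}(B_{z^*,b_+}\|B_{0,b_+})=O\big(m^6e^{-6\lambda\eta b}\big)=o(1). \tag{8}$$
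Equation (8), Lemma 4(d) and Pinsker's inequality prove the total variation claim.

Let $\bar\Lambda=(\Lambda^a_++\Lambda^a_-)/2$. For $t\ge a_-$, put
$$r_t=(1-\delta)P^0_t+\delta\,\bar\Lambda_t^{\otimes n}\otimes\tilde B_t^{\otimes R}.$$
Let $\hat z(y)$ be the string read from the $n$ locks, with ties broken in a fixed way. The model is
$$s(y,t)=\begin{cases}\nabla\log r_t(y),&t\ge a_-,\\ \nabla\log P^z_t(y)\ \text{ with }z=\hat z(y),&t<a_-.\end{cases}$$

This definition does not use $z^*$, and it can be evaluated efficiently. The readings are exact on rational inputs because $\Delta$ is rational. The function $\ln\mu_{v,t}$ and its derivative can be computed to $\ell$ digits from the $\mathrm{poly}(m,\ell)$ lattice terms nearest the posterior center. Each $B_{z,t}$ is a mixture of polynomially many product densities. The sum defining $\tilde B_t$ has $O(m^k)$ terms and is bounded away from zero.

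For $t<a_-$, use (2) at level $t$ to bound $e(t)$ by the average of the errors under $P^0$ and $P^{z^*}$. Under either law, the error vanishes unless a lock is misread, which has probability at most $ne^{-m}$. On that event it is at most $\mathrm{poly}(m)(1+\|y\|)$, by Lemma 4(b). By Cauchy–Schwarz, these levels contribute $o(1)$.

For $t\ge a_-$, put $D(t)=\mathrm{KL}(p_t\|r_t)$. Convexity and (7) give
$$D(t)\le\delta\sum_{i=1}^n\mathrm{KL}(\Lambda^a_{z_i^*,t}\|\bar\Lambda_t)+o(1).$$
Each summand is at most $\ln2$, and it is at most $m^{-2}$ at $t=a_+$. Apply Lemma 1 starting from level $a_-$. These levels contribute at most
$$\omega_aD(a_-)+(\sup\omega)D(a_+)\le\omega_a\delta n\ln2+o(1).\qquad∎$$

### C. Proof of Lemma 8

Write $x^{(1)},\dots,x^{(R)}$ for the blocks of $x$, and apply cosines coordinatewise. Define
$$G=\big\{x:\ \Phi\big(\cos(\pi x^{(j)}/\Delta)\big)<1/2\ \text{ for some }j\big\}.$$
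Given $x\in G$, approximating the cosines produces a point of $[-1,1]^m$ with $\Phi<1$. By multilinearity, its coordinates can be rounded to signs one at a time without increasing $\Phi$. The result has $\Phi=0$ and yields a satisfying input.

*A test at level $b_-$.* Let $T$ be the set of $y$ such that
$$\frac1R\sum_{j=1}^R\Phi\big(e^{\lambda b_-}\cos(\pi y^{(j)}/\Delta)\big)\le\frac14.$$
Each summand has magnitude $O(me^{3\lambda b_-})$. When the summands are independent, Hoeffding's inequality bounds the probability of a deviation of $1/8$ from the mean by
$$2\exp\big(-\Omega(e^{6\lambda\eta b}/m^2)\big)\le e^{-m}.$$

Let $y$ be a fixed $x$ plus $\mathcal N(0,b_-I)$ noise. By (5) and multilinearity, the $j$th summand has mean $\Phi(\cos(\pi x^{(j)}/\Delta))$. For $x\notin G$, all these means are at least $1/2$. Therefore
$$q_{b_-}(T)\le\gamma:=q(G)+e^{-m}.$$
Under $P^{z^*}_{b_-}$, each summand has mean $\mathbb E_{\nu_{z^*}}\Phi(e^{-\lambda t_*}v)=O(m\lambda t_*)=o(1)$. Hence $P^{z^*}_{b_-}(T)\ge1-e^{-m}$.

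*Locating the loss.* We must rule out a law $q$ that moves its loss to a higher level of smaller weight. We use the standard inequality
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2. \tag{9}$$

Put $D(t)=\mathrm{KL}(p_t\|q_t)$. For $t\ge b_+$ we have $\omega(t)\ge\omega_b/\kappa^\downarrow$. The hypothesis and Lemma 1 thus give $D(b_+)\le\kappa^\downarrow\delta n\le\eta^2n/2$.

Let $W=\{y:q_{b_+}(y)<e^{-\eta n}p_{b_+}(y)\}$. Since $q_{b_+}(W)\le e^{-\eta n}$, inequality (9) gives $p_{b_+}(W)\le\eta$ for large $n$. By the total variation claim of Lemma 7, $P^{z^*}_{b_+}(W)\le\eta+o(1)$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of $(X_{b_-},X_{b_+})$ for Brownian motion started from $p$ and from $q$. Define the probability law $\mathbb Q'$ by
$$\frac{d\mathbb Q'}{d\mathbb Q}=\frac{p_{b_+}(X_{b_+})}{q_{b_+}(X_{b_+})}.$$
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q')=D(b_-)-D(b_+)$.

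Consider the event $E=\{X_{b_-}\in T,\ X_{b_+}\notin W\}$. The component $P^{z^*}$ alone gives $\mathbb P(E)\ge\delta(1-2\eta)$. The definition of $W$ gives $\mathbb Q'(E)\le e^{\eta n}\gamma$. By (9),
$$D(b_-)-D(b_+)\ge\delta(1-2\eta)\Big(\ln\frac1\gamma-\eta n\Big)-\ln2,$$
which holds trivially if $\ln(1/\gamma)<\eta n$. Finally, Lemma 1 gives $\mathcal E(p\|q)\ge\omega_b\,(D(b_-)-D(b_+))$. ∎
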